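\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ts}[1]{^{(#1)}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\x}{\bm{x}}\newcommand{\y}{\bm{y}}\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}\newcommand{\p}{\bm{p}}\newcommand{\q}{\bm{q}}
\newcommand{\m}{\bm{m}}\newcommand{\e}{\bm{e}}
\newcommand{\va}{\bm{a}}\newcommand{\vb}{\bm{b}}\newcommand{\vv}{\bm{v}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\tg}{\widetilde{\bm{g}}}\newcommand{\hg}{\widehat{\bm{g}}}

\title{The Rate--Distortion Function of Gradient Descent\\ in Distributed Learning}
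\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much communication can be saved in distributed gradient descent by exploiting temporal correlation. In every iteration, the server must reconstruct the local gradients with total error at most $c$ times the norm of the global gradient. For strongly convex losses with condition number $\kappa$, let $u=1/(c\sqrt{\kappa})$. The least worst-case number of bits per coordinate, agent and iteration is about $\log_2u$ for large $u$, and \textit{equals $u$ up to a polylogarithmic factor when $u\le1$}. Plain gradient descent can thus be run at nearly the communication cost of an accelerated method. A law of the same form holds for convex and nonconvex losses, and the converse covers all interactive protocols. The code that attains it predicts gradients from both earlier and later points of the trajectory. \textit{Looking ahead is necessary}: for fixed $c$ and $T$ iterations on a convex loss in high dimension $d$, every code that sees only current and past gradients needs $\Omega(dT^{2/3})$ bits, whereas ours uses $O(d\sqrt T\log^4T)$.
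\end{abstract}

\section{Introduction}

When a model is trained by distributed gradient descent (GD), every agent sends a high-dimensional gradient to a parameter server (PS) in every iteration. If each gradient is compressed on its own, a relative error $c$ costs at least $\log_2(1/c)$ bits per coordinate \cite{safaryan}. Successive gradients are similar, however, and a code with memory is not subject to this bound.

Many methods use this similarity. Some encode gradient differences \cite{diana,ef21,magnusson}, some skip an upload when the gradient has changed little \cite{lag,laq,threepc}, and some use more elaborate predictors \cite{yue}. Edin, Chen, Kieffer and Johansson \cite{edin} fit a least-square (LS) predictor to several past gradients and send the residual only when it exceeds a threshold. In their experiments with quantized residuals, this happens in about 1--5\% of the iterations. Their theorem bounds the optimization error when the thresholds sum to a fraction of the gradient norm, but does not bound the communication. They leave open how memory and compression budget should be chosen. See also \cite{edin2}.

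These works raise a basic question: \emph{at a given reconstruction error, how few bits can any code use?} The gradient sequence is not a fixed source, since each reconstruction error moves the iterate and changes all later gradients. To our knowledge, for a fixed number of agents, the worst-case guarantees of the methods above do not go below order $d$ bits per iteration of uncompressed GD, and no converse for this fidelity criterion is known for codes with unrestricted memory.

In this work, we answer the question for smooth losses, convex or not. Theorem~\ref{thm:main} shows that the optimal rate is governed by a single parameter. At high rate, coding gradient differences is essentially optimal, so longer memory cannot save more than a constant number of bits per coordinate in high dimension and over long horizons. At low rate, a polynomial saving is possible, and we attain it up to a polylogarithmic factor with a code that looks ahead along the trajectory. Theorem~\ref{thm:causal} shows that prediction from past gradients alone is polynomially worse, whatever the predictor, memory length and quantizer.

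\subsubsection*{Notation} Bold letters are vectors, $\norm{\cdot}$ is the Euclidean norm, $[\p,\q]$ is a segment, and $z_+=\max\{z,0\}$. The letter $C$ and the symbols $O(\cdot)$, $\Omega(\cdot)$ stand for absolute constants, which may change from line to line. We fix a sufficiently small absolute constant $c_0>0$.

\section{System Model}

There are $K$ agents with private losses $f_k:\reals^d\to\reals$, $d\ge2$, and the objective is $f=\sum_kf_k$.

\begin{assumption}[Smoothness and Negative Curvature]\label{as:f}
For known constants $0\le\rho_k\le L_k$, the gradient $\nabla f_k$ is $L_k$-Lipschitz and $f_k+\frac{\rho_k}2\norm{\cdot}^2$ is convex. We write $L=\sum_kL_k$ and $\rho=\sum_k\rho_k$.
\end{assumption}

Convex losses have $\rho=0$. No similarity between agents is assumed. Let $\g_k\ts t=\nabla f_k(\x\ts t)$ and $\g\ts t=\sum_k\g_k\ts t$. The PS forms reconstructions $\tg_k\ts t$, with sum $\tg\ts t$, and updates
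\begin{equation}\label{eq:gd}
\x\ts{t+1}=\x\ts t-\gamma\tg\ts t,\qquad\gamma=1/(2L).
\end{equation}
It starts with $\x\ts0$ and the local gradients there, and $\g\ts0\neq\bm0$.

A \emph{code} is any interactive protocol that produces the reconstructions. The downlink is ideal, as in \cite{edin}. Uplink messages are self-delimiting bit strings, and the PS learns about the losses only through them. Agents have unlimited memory and may evaluate their own losses anywhere. A skipped upload that serves as a signal counts as one bit.

\begin{definition}[Distortion]
A code has distortion $c$ over $T$ iterations if
\begin{equation}\label{eq:fid}
\sum_{k=1}^K\norm{\tg_k\ts t-\g_k\ts t}\le c\,\norm{\g\ts t}
\end{equation}
for every $0\le t<T$. It may stop early at any iterate with $\norm{\g\ts t}\le\epsilon\norm{\g\ts0}$.
\end{definition}

Condition \eqref{eq:fid} is the threshold condition of \cite[Assumption~IV.1]{edin}, imposed on the whole reconstruction error.

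\begin{definition}[Rate--Distortion Function]
A code has rate $R$ if it uses at most $RKdT$ uplink bits on all losses satisfying Assumption~\ref{as:f}. We denote by $R^*$ the least rate that is achievable with distortion $c$ for every split of $L$ and $\rho$ among the agents.
\end{definition}

Our results are expressed through
\begin{equation}\label{eq:u}
\vartheta=\gamma\rho+\frac{\ln(1/\epsilon)}T,\qquad u=\frac{\sqrt\vartheta}c .
\end{equation}
Throughout, $\epsilon\le1/e$ and $0<c,\vartheta\le c_0$. In particular, $T\ge1/\vartheta$. After multiplying the losses by $\gamma$, we may take $\gamma=1$, $L=1/2$ and $\rho\le\vartheta$. An iteration satisfying \eqref{eq:fid} then has
\begin{equation}\label{eq:ratio}
\norm{\g\ts{t+1}}\ge\tfrac14\max\{\norm{\g\ts t},\norm{\tg\ts t}\}.
\end{equation}

\section{Gradient Compression with Bidirectional Prediction}

The code works in phases. In each phase, the PS first finds a point many iterations ahead and then fills in the trajectory leading to it. Its parameters are
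\begin{equation}\label{eq:par}
J=\Big\lceil\log_2\frac1\vartheta\Big\rceil,\quad
\eta=\frac c{20J},\quad
N=\Big\lfloor\frac{\eta^2}{400\vartheta}\Big\rfloor .
\end{equation}
We use it when $N\ge2$.

Consider a phase that starts at $\va$, and put $G=\norm{\nabla f(\va)}$. The functions $F_k=f_k+\frac{\rho_k}2\norm{\cdot-\va}^2$ are convex with $2L_k$-Lipschitz gradients. For $F=\sum_kF_k$, define
\[
\Pi(\p,\q)=\ip{\nabla F(\p)-\nabla F(\q)}{\p-\q}\ge0 .
\]
For every $\x\in[\p,\q]$,
\begin{equation}\label{eq:coco}
\sum_k\norm{\nabla F_k(\x)-\nabla F_k(\p)}
\le\sqrt{\Pi(\p,\x)}\le\sqrt{\Pi(\p,\q)} .
\end{equation}
The first inequality follows from co-coercivity of each $\nabla F_k$ \cite[Thm.~2.1.5]{nesterov}, Cauchy--Schwarz and $\sum_k2L_k=1$. The second follows from convexity along the segment. A small value of $\Pi(\p,\q)$ therefore certifies that no upload is needed anywhere on $[\p,\q]$.

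In a \emph{probe}, the PS broadcasts a point $\x$ and each agent uploads its quantized gradient there. This gives estimates $\hg_k(\x)$ of $\nabla F_k(\x)$, with sum $\hg(\x)$. Using probes, the PS can also approximate the proximal point $P_\lambda(\z)$, which is the solution $\x$ of $\x+\lambda\nabla F(\x)=\z$. Hats denote estimates, and the threshold of the phase is $\delta=\eta\norm{\hg(\va)}$.

\subsection{Prediction of the Endpoint}

For an integer $n\ge0$, let $\vb_n=P_n(\va)$ and $\vv_n=\nabla F(\vb_n)$, so that $\vb_n=\va-n\vv_n$. Then
\begin{equation}\label{eq:drop}
G^2-\norm{\vv_n}^2=\norm{\vv_0-\vv_n}^2+2\ip{\vv_0-\vv_n}{\vv_n},
\end{equation}
and the last term is nonnegative because $\Pi(\va,\vb_n)=n\ip{\vv_0-\vv_n}{\vv_n}$. We say that $n$ \emph{passes} if $n=0$ or the estimate of \eqref{eq:drop} is at most $\frac34\delta^2$. Binary search finds a passing $n\le N$ such that either $n=N$ or $n+1$ fails. Let $\vb$ be the computed value of $\vb_n$, with $\vb=\va$ if $n=0$.

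\subsection{Event-Triggered Bisection}

The gradients at $\va$ and $\vb$ are close, but the gradient may be far from both in between. The PS therefore bends the segment. It starts with the single piece $[\va,\vb]$, traversed at constant velocity during the time interval $[0,n]$. For a piece $[\p,\q]$, it predicts the middle point and its gradient by
\[
\bar\x=\tfrac12(\p+\q),\qquad
\bar\g=\tfrac12\big(\nabla F(\p)+\nabla F(\q)\big).
\]
If $\widehat\Pi(\p,\q)\le\delta^2$, the piece is final. Otherwise, the PS computes and probes an approximation $\m$ of
\begin{equation}\label{eq:mid}
\m^*=P_\lambda(\bar\x+\lambda\bar\g),\qquad
\lambda=\widehat\Pi(\p,\q)/\delta^2,
\end{equation}
and replaces the piece by $[\p,\m]$ and $[\m,\q]$, each with half its duration. Let $\x(\cdot)$ be the final polygonal path. At an integer time $0\le i<n$, the PS uses the reconstructions
\begin{equation}\label{eq:rec}
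\tg_k=\hg_k(\p)+\tfrac1K\big(\x(i)-\x(i+1)-\hg(\p)\big),
\end{equation}
where $\p$ is the start of a final piece containing time $i$. They sum to $\x(i)-\x(i+1)$, so \eqref{eq:gd} follows the path. Algorithm~\ref{alg} summarizes the code.

\begin{algorithm}[t]
\caption{Bidirectional predictive coding.}\label{alg}
\DontPrintSemicolon
\While{fewer than $T$ iterations have been made}{
Probe the current iterate $\va$\;
Stop if $\norm{\hg(\va)}\le\epsilon\norm{\g\ts0}/2$\;
Find $n$ and $\vb$ by binary search\;
\If{$n\ge1$}{
Split pieces by \eqref{eq:mid} until all are final\;
Make $n$ iterations using \eqref{eq:rec}\;}
Make two iterations with $\tg_k=\hg_k(\x)$, probing the current iterate $\x$ each time\;}
\end{algorithm}

\subsection{Comparison to State-of-the-Art Methods}

The gradient encoders of \cite{diana,ef21,magnusson,lag,laq,threepc,edin} see only gradients at current and past iterates. Table~\ref{tab} compares such encoders with ours. Accelerated compressed methods \cite{adiana,he} have a cost proportional to $\sqrt\kappa$, but obtain it by changing the optimizer. We do not improve their cost of finding a minimizer. We show that nearly the same dependence on $\kappa$ suffices to reconstruct all local gradients in all iterations of GD. The converses of \cite{tsitsiklis,dq} concern the final optimization error, and do not give the rate required by \eqref{eq:fid}.

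Several ingredients are classical. Condition \eqref{eq:fid} is a form of defect control \cite{enright}, and $\vb_n$ is an implicit Euler step for the gradient flow \cite{nochetto}. The order of coding resembles hierarchical B pictures in video \cite{schwarz}. The point \eqref{eq:mid} is a midpoint in Minty's parametrization of a monotone graph \cite{minty}. Evaluating gradients away from the iterate also appears in \cite{dq}. Our converses use bump functions as in metric entropy \cite{kolmogorov}, and randomly hidden directions as in \cite{woodworth}.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|}\hline
\textbf{Code}&\textbf{Bits}\\\hline
Gradient differences (Lemma~\ref{lem:diff})&$O(dT)$\\\hline
Any causal code (Theorem~\ref{thm:causal})&$\Omega(dT^{2/3})$\\\hline
Algorithm~\ref{alg}&$O(d\sqrt T\log^4T)$\\\hline
Any code (Lemma~\ref{lem:conv})&$\Omega(d\sqrt T)$\\\hline
\end{tabular}
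\caption{Cost of $T$ iterations on one convex loss, for fixed $c$, $\epsilon=1/e$ and large $d$.}\label{tab}
\end{table}

\section{Rate Analysis of the Proposed Algorithm}

\subsection{Upper Bounds on the Rate}

The first three lemmas concern one phase of Algorithm~\ref{alg}. They are proved together by induction on the phases.

\begin{lemma}[Cost of Probing]\label{lem:probe}
A point $\x$ within $G/\vartheta^2$ of $\va$ can be probed with $O(dJ)$ bits per agent so that $\sum_k\norm{\hg_k(\x)-\nabla F_k(\x)}\le\vartheta^{13}G$. If $\lambda\le1/\vartheta$ and $\norm{\z-\va}\le G/\vartheta$, then $O(J\sqrt{1+\lambda})$ such probes give $P_\lambda(\z)$ with error at most $\vartheta^{10}G$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:probe}.\end{proof}

The next lemma is the source of the gain. A split essentially halves the sum of $\Pi$ over the pieces, and costs about $\sqrt\Pi/\delta$ probes. The cost bound for a level of the bisection therefore does not grow with its depth.

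\begin{lemma}[Bisection]\label{lem:bis}
If $n\ge1$, the bisection uses $O(J^2\sqrt N)$ probes. Every final piece $[\p,\q]$ has velocity within $(4J+1)\delta$ of $-\vv_n$, and
\[
\Pi(\p,\q)\le2\delta^2,\qquad
\norm{\nabla F(\p)-\vv_n}\le(J+1)\delta .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:bis}.\end{proof}

\begin{lemma}[Distortion and Progress]\label{lem:phase}
A phase uses $O(J^2\sqrt N)$ probes, and all its iterations satisfy \eqref{eq:fid}. The gradient norm $G'$ at its end satisfies $G/32\le G'\le(1+\eta^2/20)G$. If $n<N$, then $G'\le(1-\eta^2/20)G$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:phase}.\end{proof}

At high rate, we use a variable-length version of the usual difference code instead.

\begin{lemma}[Gradient Differences]\label{lem:diff}
There is a code with distortion $c$, at most one upload per agent and iteration, and rate at most $(1+1/d)\log_2(1+u)+C$.
\end{lemma}
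\begin{proof}See Appendix~\ref{app:diff}.\end{proof}

\subsection{The Rate--Distortion Function}

Our converses also hold for codes with shared randomness that meet the distortion requirement only with probability $1/2$.

\begin{lemma}[Converse]\label{lem:conv}
For $L_k=L/K$ and $\rho_k=\rho/K$, every code with distortion $c$ has rate
\begin{align*}
R&\ge\min\{u,1\}/C,\\
R&\ge(1-1/d)(1-1/T)\log_2u-C .
\end{align*}
These bounds hold on a family of losses for which early stopping is impossible. If $\rho=0$, the objectives in this family are strongly convex with constant $L\ln(1/\epsilon)/(8T)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

\begin{theorem}\label{thm:main}
Let $u$ be given by \eqref{eq:u}. For all $K\ge1$ and $d\ge2$,
\begin{equation}\label{eq:low}
u/C\;\le\;R^*\;\le\;C\,u\ln^4(1/\vartheta)\qquad\text{if }u\le1,
\end{equation}
and
\begin{equation}\label{eq:high}
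|R^*-\log_2u|\le C+\Big(\frac1d+\frac1T\Big)\log_2u\quad\text{if }u\ge1 .
\end{equation}
The upper bound in \eqref{eq:low} is attained by a deterministic code in which each agent makes $O(Tu\ln^3(1/\vartheta))$ uploads and gradient evaluations.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:diff} and~\ref{lem:conv} give \eqref{eq:high} and the lower bound in \eqref{eq:low}. Let $u\le1$. If $N<2$, then $uJ\ge1/C$, and Lemma~\ref{lem:diff} suffices.

Otherwise, run Algorithm~\ref{alg}. Excluding the last phase, let $n_1$ phases have $n=N$ and $n_2$ phases have $n<N$. Then $n_1\le T/N$. The last phase starts with $G\ge\epsilon\norm{\g\ts0}/4$, so Lemma~\ref{lem:phase} gives
\[
\epsilon/4\le\exp\big((n_1-n_2)\eta^2/20\big).
\]
Since $1\le\ln(1/\epsilon)\le\vartheta T$, the number of phases is at most
\[
1+2T/N+20\ln(4/\epsilon)/\eta^2=O(\vartheta T/\eta^2).
\]
Each uses $O(J^2\eta/\sqrt\vartheta)$ probes. The total is $O(TuJ^3)$ probes of $O(dJ)$ bits per agent.
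\end{proof}

\begin{corollary}[Strongly Convex Losses]
Suppose that the $f_k$ are convex and $f$ is $\mu$-strongly convex, with $\kappa=L/\mu\ge C$. Let $\epsilon\le1/\kappa$ and $\kappa^{-1/2}\le c\le c_0$. The least worst-case number of bits with which \eqref{eq:gd} can be run under \eqref{eq:fid} until $\norm{\g\ts t}\le\epsilon\norm{\g\ts0}$ lies between $B_0/C$ and $CB_0\ln^4\kappa$, where
\[
B_0=Kd\,\frac{\sqrt\kappa}c\,\ln\frac1\epsilon .
\]
\end{corollary}

\begin{proof}
By smoothness and \eqref{eq:fid}, each iteration decreases $f$ by at least $\gamma\norm{\g\ts t}^2/2$. Hence $\norm{\g\ts T}^2\le\kappa e^{-T/(2\kappa)}\norm{\g\ts0}^2$. For the upper bound, apply Theorem~\ref{thm:main} with $T=\lceil6\kappa\ln(1/\epsilon)\rceil$. For the lower bound, apply Lemma~\ref{lem:conv} with $T=\lfloor\kappa\ln(1/\epsilon)/8\rfloor$.
\end{proof}

\begin{remark}
For nonconvex losses and long horizons, $u$ is of order $c^{-1}\sqrt{\rho/L}$. The worst-case temporal redundancy is then determined by the ratio of the negative curvature to the smoothness constant.
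\end{remark}

\subsection{Limits of Prediction from the Past}

\begin{definition}[Causal Code]
A code is causal if the messages sent before $\tg\ts t$ is formed depend on the losses only through their values and gradients at $\x\ts0,\dots,\x\ts t$.
\end{definition}

This class allows LS predictors of any memory length, nonlinear predictors, error feedback and arbitrary vector quantizers.

\begin{theorem}\label{thm:causal}
Let $K=1$, $\rho=0$, $\epsilon=1/e$ and $u=1/(c\sqrt T)\le1$. If $d$ is sufficiently large in terms of $T$ and $c$, every causal code with distortion $c$ has rate at least $u^{2/3}/C$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:causal}.\end{proof}

\section{Conclusions}

We have determined the worst-case rate at which the gradients of distributed GD can be coded in closed loop. For strongly convex losses, temporal correlation saves about $\frac12\log_2\kappa$ bits per coordinate at high rate, and a factor of about $\sqrt\kappa$ at constant distortion. On convex losses, the optimal saving is out of reach for codes that only predict from the past. A factor $\ln^4(1/\vartheta)$ remains between our bounds at low rate, and for causal codes we have proved only a lower bound in that regime. The analysis assumes exact local gradients and an ideal downlink. The constants are not optimized, and we make no claim about empirical performance.

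\appendix

\subsection{Proof of Lemma \ref{lem:probe} (Cost of Probing)}\label{app:probe}

The PS knows $G$ exactly in the first phase. In later phases it knows $G$ up to a constant factor, by Lemma~\ref{lem:phase} for the preceding phase. Agent $k$ and the PS share an estimate of $\nabla f_k$ at the previous probe point, with error $O(L_kG)$. The new gradient thus lies in a known ball of radius $O(L_kG/\vartheta^2)$.

A ball of radius $r$ can be covered by $(1+2r/r')^d$ balls of radius $r'$. The agent sends an index in such a covering, with $r'\le2L_k\vartheta^{13}G$ and within a constant factor of this bound. This takes $O(dJ)$ bits. The PS then adds $\rho_k(\x-\va)$.

The point $P_\lambda(\z)$ minimizes $\Psi=\lambda F+\frac12\norm{\cdot-\z}^2$. This function is $1$-strongly convex with $S$-Lipschitz gradient, where $S=2+\lambda$. Run Nesterov's constant-momentum method from $\va$, with gradient errors of norm at most $\zeta$. By \cite[Prop.~4]{schmidt}, its optimality gaps $E_i$ satisfy
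\[
\sqrt{E_i}\le(1-S^{-1/2})^{i/2}\sqrt{2E_0}+3\sqrt S\,\zeta .
\]
Here $\sqrt{2E_0}\le\norm{\nabla\Psi(\va)}\le2G/\vartheta$ and $\zeta\le\vartheta^{12}G$. Inductively, all query points are within $O(G/\vartheta)$ of $\va$, so they can be probed. After $O(J\sqrt S)$ steps, the distance to the minimizer is at most $\sqrt{2E_i}\le\vartheta^{10}G$.

\subsection{Proof of Lemma \ref{lem:bis} (Bisection)}\label{app:bis}

Measure lengths in units of $G$, so that $G=1$. Since $N\ge2$, we have $\delta^2\ge\vartheta$. By Lemma~\ref{lem:probe}, the estimate of \eqref{eq:drop} has error $O(\vartheta^{10})$. As $n$ passes, \eqref{eq:drop} is at most $\frac78\delta^2$. Therefore
\begin{equation}\label{eq:root}
\norm{\vv_0-\vv_n}\le\delta,\qquad\Pi(\va,\vb)\le n\delta^2/2 .
\end{equation}
We show by induction on $j\le J$ that the pieces of depth $j$ have three properties:
\begin{itemize}
\item[(a)] Their values of $\Pi$ sum to at most
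\[
\big(1+\tfrac1{2J}\big)^j2^{-j-1}n\delta^2\le2^{-j}n\delta^2 .
\]
\item[(b)] At their endpoints, $\nabla F$ is within $(j+1)\delta$ of $\vv_n$.
\item[(c)] Their velocities are within $(4j+1)\delta$ of $-\vv_n$.
\end{itemize}
For $j=0$, these follow from \eqref{eq:root} and $\norm{\vb-\vb_n}\le\vartheta^{10}$.

By (b) and (c), the endpoints lie within $2N$ of $\va$ and have gradients of norm at most $2$. In particular, $|\widehat\Pi-\Pi|\le\vartheta^7$. Consider a piece $[\p,\q]$ of depth $j$ that is split, and write $\Pi=\Pi(\p,\q)$. Then $\Pi\ge\delta^2/2$ and
\begin{equation}\label{eq:lam}
\max\Big\{1,\frac\Pi{2\delta^2}\Big\}\le\lambda\le\frac{2\Pi}{\delta^2}\le2^{1-j}n .
\end{equation}
The argument of $P_\lambda$ in \eqref{eq:mid} is within $6N$ of $\va$, and is known with error at most $\vartheta^{12}$. Since $P_\lambda$ is nonexpansive, Lemma~\ref{lem:probe} gives $\norm{\m-\m^*}\le2\vartheta^{10}$.

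Put $\e=\nabla F(\m^*)-\bar\g$. By \eqref{eq:mid}, $\m^*-\bar\x=-\lambda\e$. Expanding the inner products gives the central identity
\begin{align}
\Pi(\p,\m^*)+\Pi(\m^*,\q)
&=\tfrac12\Pi+2\ip{\e}{\m^*-\bar\x}\nonumber\\
&=\tfrac12\Pi-2\lambda\norm{\e}^2 .\label{eq:key}
\end{align}
Replacing $\m^*$ by $\m$ changes the left side by at most $\vartheta^7\le\Pi/(4J)$. This proves (a) at depth $j+1$.

The left side of \eqref{eq:key} is nonnegative, so $\norm{\e}^2\le\Pi/(4\lambda)\le\delta^2/2$. Hence
\[
\norm{\nabla F(\m)-\bar\g}\le\delta,\qquad
\norm{\m-\bar\x}\le\lambda\delta\le2^{1-j}n\delta .
\]
The first bound proves (b). Each new piece has duration $2^{-j-1}n$, so by the second bound its velocity differs from that of $[\p,\q]$ by at most $4\delta$. This proves (c).

At depth $J$, property (a) gives $\Pi\le\vartheta N\delta^2\le\delta^2/4$, so no piece is split. A final piece has $\Pi\le\delta^2+\vartheta^7\le2\delta^2$.

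At depth $j$, at most $2^j$ pieces are split. By (a) and \eqref{eq:lam}, their values of $\lambda$ sum to at most $2^{1-j}n$. Thus $\sum\sqrt\lambda\le\sqrt{2n}$ by Cauchy--Schwarz, and each depth costs $O(J\sqrt N)$ probes.

\subsection{Proof of Lemma \ref{lem:phase} (Distortion and Progress)}\label{app:phase}

Again let $G=1$. The binary search makes $O(J)$ tests of $O(J\sqrt N)$ probes each. Together with Lemma~\ref{lem:bis}, this gives the probe count.

\emph{Two facts about the steps.} Consider an exact step $\x^+=\x-\g$ on $F$, with gradients $\g$ and $\g^+$ at $\x$ and $\x^+$. Co-coercivity gives $\ip{\g}{\g^+}\ge\norm{\g^+}^2$. With convexity, this yields
\begin{equation}\label{eq:step}
\norm{\g^+}\le\norm{\g},\qquad F(\x^+)\le F(\x)-\norm{\g^+}^2 .
\end{equation}
The step is also nonexpansive, so the last two iterates of the phase are within $2\vartheta^{10}$ of two exact steps from $\vb_n$. All steps of the phase therefore have length at most $2$. At every iterate $\x$ of the phase,
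\begin{equation}\label{eq:cvx}
\sum_k\norm{\nabla F_k(\x)-\nabla f_k(\x)}
\le2(N+2)\rho\le\frac{\eta^2}{100}.
\end{equation}

\emph{Distortion.} Let $\x(i)$ lie on the final piece $[\p,\q]$. By \eqref{eq:coco}, $\sum_k\norm{\hg_k(\p)-\nabla F_k(\x(i))}\le2\delta$. By Lemma~\ref{lem:bis}, the vector in parentheses in \eqref{eq:rec} has norm at most $(5J+3)\delta$. With \eqref{eq:cvx}, the left side of \eqref{eq:fid} is at most $(5J+6)\delta\le c/2$. The same bounds and \eqref{eq:root} give $\norm{\nabla f}\ge1-(J+5)\delta\ge1/2$ on the path, including at $\vb$. So \eqref{eq:fid} holds on the path.

In each of the last two iterations, the total error is at most $\delta\le c/8$. By \eqref{eq:ratio}, the gradient norms there are at least $1/2$ and $1/8$. Hence \eqref{eq:fid} holds again, and $G'\ge1/32$.

\emph{Progress.} Put $\Phi_0=F(\va)$ and, for $i\ge1$,
\[
\Phi_i=\min_{\x}\Big\{F(\x)+\frac{\norm{\x-\va}^2}{2i}\Big\}
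=F(\vb_i)+\frac i2\norm{\vv_i}^2 .
\]
Bounding $F$ from below by its tangent at $\vb_i$ gives $\Phi_{i+1}\ge\Phi_i-\frac12\norm{\vv_i}^2$. Consequently,
\[
\Phi_{n+2}\ge\Phi_n-\tfrac12\norm{\vv_n}^2-\tfrac12\norm{\vv_{n+1}}^2 .
\]
Let $\x''$ be the result of two exact steps from $\vb_n$, and let $\g''=\nabla F(\x'')$. By \eqref{eq:step}, $F(\x'')\le F(\vb_n)-2\norm{\g''}^2$ and $\norm{\x''-\va}\le(n+2)\norm{\vv_n}$. Using $\x''$ in the minimum gives
\[
\Phi_{n+2}\le\Phi_n+\norm{\vv_n}^2-2\norm{\g''}^2 .
\]
Combining the two bounds,
\[
\norm{\g''}^2\le\tfrac34\norm{\vv_n}^2+\tfrac14\norm{\vv_{n+1}}^2\le1 .
\]
If $n<N$, then $n+1$ fails, so $\norm{\vv_{n+1}}^2\le1-\eta^2/2$ and $\norm{\g''}\le1-\eta^2/16$. Finally, \eqref{eq:cvx} gives $G'\le\norm{\g''}+\eta^2/100+2\vartheta^{10}$. Both upper bounds on $G'$ follow.

\subsection{Proof of Lemma \ref{lem:diff} (Gradient Differences)}\label{app:diff}

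Start with exact reconstructions at $t=0$. For $t\ge1$, put $r_t=c\norm{\tg\ts{t-1}}/(4K)$. Agent $k$ sends
\[
i_{kt}=\big\lceil\log_2\big(1+\norm{\g_k\ts t-\tg_k\ts{t-1}}/r_t\big)\big\rceil
\]
in unary. It then sends an index in an $r_t$-covering of the ball with center $\tg_k\ts{t-1}$ and radius $2^{i_{kt}}r_t$. This takes $(d+1)i_{kt}+O(d)$ bits, and \eqref{eq:ratio} gives \eqref{eq:fid}. The PS stops when $\norm{\tg\ts t}\le\epsilon\norm{\g\ts0}/2$, so $\norm{\g\ts t}\ge\epsilon\norm{\g\ts0}/8$ in every coded iteration.

Write $\g=\g\ts{t-1}$ and $\tg=\tg\ts{t-1}$, and define $F$ with $\va=\x\ts{t-1}$. Let $\e=\nabla F(\x\ts t)-\g$ and $\Pi_t=\Pi(\x\ts{t-1},\x\ts t)$. Then $\Pi_t=-\ip{\e}{\tg}\ge\norm{\e}^2$, so
\begin{align*}
\norm{\g+\e}^2&\le\norm{\g}^2-\Pi_t+2c\norm{\g}\sqrt{\Pi_t}\\
&\le(1+2c^2)\norm{\g}^2-\Pi_t/2 .
\end{align*}
Since $\g\ts t=\g+\e+\rho\tg$ and $\ln z\le z-1$,
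\[
\ln\frac{\norm{\g\ts t}^2}{\norm{\g\ts{t-1}}^2}
\le C(c^2+\rho)-\frac{\Pi_t}{2\norm{\g\ts{t-1}}^2}.
\]
Summing gives $\sum_t\Pi_t/\norm{\g\ts{t-1}}^2\le CT(c^2+\vartheta)$. By \eqref{eq:coco},
\[
\sum_k\norm{\g_k\ts t-\tg_k\ts{t-1}}\le\sqrt{\Pi_t}+(2\rho+c)\norm{\g\ts{t-1}} .
\]
By Cauchy--Schwarz, the average of $\norm{\g_k\ts t-\tg_k\ts{t-1}}/r_t$ over all $KT$ pairs is at most $C(1+u)$, where uncoded iterations count as zero. By concavity, the average of $i_{kt}$ is at most $\log_2(1+u)+C$.

\subsection{Proof of Lemma \ref{lem:conv} (Converse)}\label{app:conv}

We hide independent vectors along a valley that every admissible trajectory must follow.

\emph{The losses.} Write $\x=(s,\y)\in\reals\times\reals^{d-1}$ and start at the origin. Let $\beta\in(0,1)$ be a small absolute constant, chosen below, and take $c_0\le\beta/192$. Put
\[
\nu=\frac{\ln(1/\epsilon)}{8T},\quad
h=\max\Big\{\frac14,\frac{192}{\beta u}\Big\},\quad
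\alpha=h\sqrt\vartheta .
\]
Then $\vartheta=\rho+8\nu$, $192c/\beta\le\alpha\le1$ and $\nu h\le1$. For $s<1/\nu$, define $V(s)=1-\nu s$ and $\tau(s)=-\nu^{-1}\ln V(s)$.

Fix a smooth $\chi:\reals\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. Fix also a smooth, compactly supported $\omega$ with $\omega(z)=z$ on $[-1,1]$. For $1\le j\le\lceil2T/h\rceil$, let
\[
\chi_j(s)=\chi(\tau(s)/h-j),\qquad A_j=\alpha e^{-\nu hj},
\]
with $\chi_j=0$ for $s\ge1/\nu$. Draw the vectors $\vxi_{jk}$ independently and uniformly from the unit ball of $\reals^{d-1}$, and set
\begin{align*}
\phi_k&=\beta\sum_jA_j^2\,\chi_j(s)\,\omega\big(\ip{\vxi_{jk}}{\y}/A_j\big),\\
f_k&=\tfrac1K\big(-s+\tfrac\nu2s^2+\tfrac18\norm{\y}^2+\phi_k\big).
\end{align*}
The initial gradients do not depend on these vectors.

At most two of the $\chi_j$ are nonzero at any $s$. On the support of $\chi_j$, we have $\alpha V/e\le A_j\le e\alpha V$, $|\chi_j'|\le C/(hV)$ and $|\chi_j''|\le C/(hV)^2$. Hence the $ss$, $s\y$ and $\y\y$ blocks of $\nabla^2\phi_k$ have norms at most $C\beta\vartheta$, $C\beta\sqrt\vartheta$ and $C\beta$. Likewise, $\norm{\nabla\phi_k}\le C\beta\alpha V$ for $s<1/\nu$. Here $C$ does not depend on $\beta$, so we can choose $\beta$ such that
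\[
\pm\nabla^2\phi_k\preceq\mathrm{diag}\big(\tfrac\vartheta{16},\tfrac18I\big),\qquad
\norm{\nabla\phi_k}\le\frac{\alpha V}{100}.
\]
The eigenvalues of $K\nabla^2f_k$ then lie in $[\nu/2-\rho/16,\,1/2]$. This gives Assumption~\ref{as:f} and the stated strong convexity.

\emph{The trajectory.} We claim that under \eqref{eq:fid}, every iterate has $V>0$ and $\norm{\y}\le\alpha V/3$. If this holds at some iterate, then $\norm{\nabla f}\le2V$ there, and the reconstruction error is at most $2cV\le\alpha V/96$. So $s$ increases by between $0.9V$ and $1.1V$. The next value $V^+$ is at least $0.9V$, and $\tau$ increases by between $0.9$ and $2$. Also,
\[
\norm{\y^+}\le\alpha V\big(\tfrac14+\tfrac1{100}+\tfrac1{96}\big)\le\alpha V^+/3,
\]
which proves the claim. For $t\le T$, we get $\norm{\g\ts t}\ge0.9e^{-2\nu T}=0.9\epsilon^{1/4}>\epsilon$, while $\norm{\g\ts0}=1$. Early stopping is thus impossible.

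\emph{Counting transcripts.} Fix the randomness of the code so that it succeeds with probability at least $1/2$ over the losses. Fix a transcript that is successful for some losses of the family. It determines all iterates and reconstructions.

Let $n_0=\lceil4h\rceil$ and $M=\lfloor(T-1)/n_0\rfloor$, and consider the times $in_0$ for $1\le i\le M$. From one of these times to the next, $\tau/h$ increases by at least $3.6$, so the sets of nonzero $\chi_j$ at these times are disjoint. At time $in_0$, choose $j_i$ with $\chi_{j_i}=1$. Condition on all $\vxi_{jk}$ with $j\notin\{j_1,\dots,j_M\}$.

At these iterates, $\norm{\y}\le A_j$ whenever $\chi_j\ne0$. Therefore
\[
K\nabla_{\y}f_k=\tfrac14\y+\beta\sum_jA_j\chi_j\vxi_{jk}.
\]
Condition \eqref{eq:fid} now requires, for certain fixed vectors $\z_{ik}$,
\begin{equation}\label{eq:ball}
\frac1K\sum_k\norm{\vxi_{j_ik}-\z_{ik}}\le\theta,\qquad
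\theta=\frac{6c}{\beta\alpha}\le\frac1{32}.
\end{equation}
If \eqref{eq:ball} holds, there are positive integers $l_k$ with $\sum_kl_k\le2K$ and $\norm{\vxi_{j_ik}-\z_{ik}}\le l_k\theta$. There are at most $4^K$ such tuples, and each has $\prod_kl_k\le2^K$. By comparing volumes, \eqref{eq:ball} has probability at most $(8\theta)^{K(d-1)}$. The $M$ events are conditionally independent.

A code using at most $B$ bits has at most $2^B$ transcripts. Hence $2^B(8\theta)^{K(d-1)M}\ge1/2$, that is,
\[
B\ge K(d-1)M\log_2\frac{\beta\alpha}{48c}-1\ge K(d-1)M .
\]
Since $n_0\le8h$ and $h\le\sqrt T$, we have $M\ge T/(16h)$. This gives the first bound of the lemma. If $u\ge768/\beta$, then $h=1/4$, $M=T-1$ and $\alpha/c=u/4$, which gives the second. For smaller $u$, the second bound is trivial.

\subsection{Proof of Theorem \ref{thm:causal} (Causal Codes)}\label{app:causal}

We use walls that are invisible until the trajectory reaches them.

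\emph{The loss.} Put $h=100u^{-2/3}$, $w=100c/h$ and $M=\lfloor T/(2h)\rfloor$. Then $w\le c$, $w\sqrt M\le0.1$ and $M\ge T/(4h)$. Let $Q$ be a uniformly random orthogonal projector of rank $\lfloor(d-1)/2\rfloor$ on $\reals^{d-1}$. Let $\vxi_1,\dots,\vxi_M$ be a uniformly random orthonormal family in $\ker Q$. Define
\begin{gather*}
f(s,\y)=-s+\tfrac18\norm{Q\y}^2+\tfrac18\sum_{j=1}^Mp_j^2,\\
p_j=\big(w(s-jh)-\ip{\vxi_j}{\y}\big)_+ .
\end{gather*}
This function is convex, with smoothness constant at most $(1+w^2M)/4\le1/2$. Start at the origin.

\emph{The trajectory.} Under \eqref{eq:fid}, every iterate satisfies
\begin{equation}\label{eq:inv}
\norm{\p}\le1,\qquad p_j\le16c,\qquad\norm{Q\y}\le8c .
\end{equation}
Indeed, \eqref{eq:inv} implies $0.9\le\norm{\nabla f}\le2$, and that $s$ increases by between $0.9$ and $1.1$. The next iterate then has
\begin{gather*}
\norm{\p^+}\le\tfrac34\norm{\p}+0.11+2c,\\
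p_j^+\le\tfrac34p_j+1.1w+2c,\qquad
\norm{Q\y^+}\le\tfrac34\norm{Q\y}+2c,
\end{gather*}
so \eqref{eq:inv} persists. In particular, early stopping is impossible. A step longer than $3$ cannot occur in a successful run, so we abort any run before such a step. All iterates then have norm at most $3T$.

Let $t_j$ be the first time with $s\ts t\ge(j-\frac12)h$. In a successful run, $t_1<\dots<t_{M+1}<T$, and \eqref{eq:inv} gives
\begin{equation}\label{eq:need}
\ip{\vxi_j}{\y\ts{t_{j+1}}}\ge34c,\qquad
\norm{Q\y\ts{t_{j+1}}}\le8c .
\end{equation}

\emph{Hiding the walls.} Fix the randomness of the code. Consider a modified run in which the $j$th wall is omitted from the values and gradients before time $t_j$. Let $\mathcal H_j$ consist of the history before $t_j$, the vectors $Q\y\ts t$ for $t<t_j$, and $\vxi_1,\dots,\vxi_{j-1}$. If $t_j$ is never reached, use the whole run. Let $U_j$ be the span of these vectors and of the $\y\ts t$ with $t<t_j$. This space is invariant under $Q$ and has dimension at most $3T$.

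Given $Q$ and $\mathcal H_j$, the vector $\vxi_j$ is uniform on the unit sphere of a space of dimension at least $(d-1)/2-M$. The squared norm of its projection onto $U_j$ therefore has mean $O(T/d)$. Let $\mathcal E$ be the event that this projection has norm at most $c/(3T)$ for every $j$. By Markov's inequality, $\Pr(\mathcal E)\to1$ as $d\to\infty$. On $\mathcal E$, for $t<t_j$ we have $|\ip{\vxi_j}{\y\ts t}|\le c$ and $w(s\ts t-jh)<-50c$. The omitted walls are then inactive, so the modified and true runs coincide.

\emph{Each wall costs $\Omega(d)$ bits.} Let $\z_j$ be the projection of $\y\ts{t_{j+1}}$ onto $U_j^\perp$. On $\mathcal E$, success and \eqref{eq:need} imply $\norm{\z_j}\ge33c$ and $\norm{Q\z_j}\le8c$. In particular,
\begin{equation}\label{eq:rare}
\norm{Q\z_j}<\norm{\z_j}/2 .
\end{equation}
Rotating $Q$ and the $\vxi_i$ by an orthogonal map that fixes $U_j$ pointwise leaves $\mathcal H_j$ unchanged. Given $\mathcal H_j$, the restriction of $Q$ to $U_j^\perp$ is thus a uniformly random projector, of rank at least $0.4d$ for large $d$. By \cite[Lemma~2.2]{dasgupta}, such a projector shrinks a fixed vector by more than half with probability at most $2^{-2c_1d}$, for an absolute constant $c_1>0$.

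Given $\mathcal H_j$, the vector $\z_j$ is determined by the bits sent in iterations $t_j,\dots,t_{j+1}-1$. By a union bound, the probability that there are at most $c_1d$ such bits and \eqref{eq:rare} holds is at most $2^{1-c_1d}$.

Now sum over $j\le M$. Outside an event whose probability tends to zero as $d\to\infty$, uniformly in the code, every successful run uses more than $c_1dM$ bits. A code that succeeds with probability $1/2$ therefore has rate at least $c_1M/T\ge c_1u^{2/3}/400$.

\end{document}
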